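# Appropriate Cost Functions from Uniform Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sher showed that modal (MAP) estimation minimizes expected posterior cost for every posterior exactly when the cost function is trivial or equivalent to the 0-1 cost. Here that theorem is proved by applying one identity to a set of two states and a set of three. The proof has no case analysis and works on any state space. His companion results for the mean and the median are derived from a density with two steps, without assuming that the cost is differentiable. On finite state spaces, his lower bounds on the relative error of modal estimation are sharpened to an exact formula.

&nbsp;

A program that labels an image usually has to reduce a posterior distribution to a single answer. The common choices are the mode, the mean and the median. Each is the best answer under some ways of charging for mistakes and not under others. Sher [Sher86] asked which cost functions go with which choice, and his main theorem answers the question completely for the mode. This paper shows that the theorem follows from a single observation: when several states are equally likely and no others are possible, each is a mode, so each must have the same expected cost.

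## 1. Previous Work

Sher's proof for the mode has four stages. He shows that the cost is symmetric, that zero cost is an equivalence relation respected by the cost, that all positive costs agree (with two cases), and that zero and positive costs for mistakes cannot both occur. Gneiting [Gneiting17] gave a shorter proof for finitely many states, the simplest I know of. He rescales the cost matrix, solves the problem for two states, computes the optimal decision regions for a two-parameter family of $3\times3$ matrices, and then iterates over principal submatrices. The proof in section 4.1 needs no separate treatment of zero costs, no decision regions and no iteration.

Its ingredients have precedents. Sher already uses nearly tied posteriors on two and three states, and his symmetry argument is the two-state case of equation 5 below. Indifference between two reports on their common boundary is standard in work on elicitation [Lambert09]. The closest argument is Lemma 2 of Heinrich-Mertsching and Fissler [Heinrich21]. In proving that no cost function singles out the mode of a continuous density, they approach a uniform density by densities with two different modes and subtract the resulting identities. Section 4.1 uses the discrete form of that device, where it yields the entire theorem at once.

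The results for the mean and the median are also known. Under regularity conditions, the costs appropriate for the mean are the Bregman functions [Savage71] [Banerjee05], and the symmetric Bregman functions are quadratic [Boissonnat10]. Costs that depend only on the error are treated in [Savage71] and [Mycielski04]. Thomson [Thomson79] characterized the costs appropriate for quantiles. None of these results is used in the proofs below.

## 2. Terminology

Let $S$ be a set of states. A *cost function* $\delta(s,t)$ gives the cost of reporting $s$ when the truth is $t$, and satisfies $\delta(t,t)\le\delta(s,t)$. The *expected posterior cost* of $s$ under a posterior $P$ is

$$\delta(s,P)=\int_S\delta(s,t)\,dP(t). \qquad (1)$$

Single states are assumed measurable and these integrals are assumed to exist. Multiplying $P$ by a positive constant changes no comparison of expected costs, so I often specify a posterior by unnormalized weights. For a finite set $A\subseteq S$, write $\delta(s,A)=\sum_{u\in A}\delta(s,u)$.

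Two cost functions are *equivalent* if they rank reports in the same way under every posterior. Subtracting $\delta(t,t)$ from $\delta(s,t)$ gives an equivalent cost function. So, like Sher, I assume

$$\delta(t,t)=0,\qquad \delta(s,t)\ge0. \qquad (2)$$

A cost function is *appropriate* for an estimation technique if the technique's estimate minimizes expected cost for every posterior on which the technique is defined. A *mode* is a state of greatest probability. The rule used to choose among tied modes or medians is arbitrary.

## 3. Relative Error

The *relative error* of a technique that reports $e(P)$ is its worst proportional excess cost:

$$\rho=\sup_P\ \sup_{t\in S}\ \frac{\delta(e(P),P)}{\delta(t,P)}-1. \qquad (3)$$

Here $0/0$ means $1$, and $a/0$ means $\infty$ for $a>0$. This quantity is needed only in section 4.2.

## 4. Mode Estimation

The main theorem is the following.

**Theorem.** *On any state space, $\delta$ is appropriate for modal estimation if and only if there is a constant $c\ge0$ such that*

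$$\delta(s,t)=c\quad\text{whenever } s\ne t. \qquad (4)$$

For $c=0$ this is the trivial cost. For $c>0$ it is equivalent to the 0-1 cost.

### 4.1. All Mistakes Cost the Same

If equation 4 holds, then $\delta(s,P)=c\,(1-P(\{s\}))$, which every mode minimizes.

Conversely, let $\delta$ be appropriate, and let $s$ and $t$ be distinct members of a finite set $A\subseteq S$. Give $s$ weight $1+\varepsilon$, where $\varepsilon>0$, and give the other members of $A$ weight $1$. The only mode is $s$, so $\delta(s,A)\le\delta(t,A)+\varepsilon\,\delta(t,s)$. Letting $\varepsilon\to0$, and then exchanging the roles of $s$ and $t$, gives

$$\delta(s,A)=\delta(t,A). \qquad (5)$$

For $A=\{s,t\}$ this says

$$\delta(s,t)=\delta(t,s). \qquad (6)$$

Adding any third state $u$ to $A$ adds $\delta(s,u)$ to the left side and $\delta(t,u)$ to the right, so $\delta(s,u)=\delta(t,u)$. Thus, when the truth is $u$, all wrong reports have the same cost $c(u)$. Equation 6 now reads $c(t)=c(s)$. ∎

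Sher assumes that $\delta$ is continuous and $S$ is compact, and the proof uses neither. Under those assumptions an infinite $S$ has a non-isolated point, which forces $c=0$, and then every report is optimal. So in his setting the theorem remains true however modal estimation is extended to posteriors with densities.

### 4.2. Uniform Distributions are the Worst Case

The relative error measures how badly equation 5 fails. *For finite $S$, the relative error of modal estimation is $M-1$, where*

$$M=\max_{A\subseteq S,\ s\in A,\ t\in S}\ \frac{\delta(s,A)}{\delta(t,A)}. \qquad (7)$$

The weights of section 4.1 give the cost ratio $\delta(s,A)/(\delta(t,A)+\varepsilon\,\delta(t,s))$. This tends to $\delta(s,A)/\delta(t,A)$, even when $\delta(t,A)=0$, since then $\delta(t,s)=0$ too. Hence $\rho\ge M-1$. This half of the argument applies to finite subsets of any $S$, and Sher's lower bounds come from terms with $|A|\le3$.

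For the other direction, suppose $M<\infty$. List the states in order of decreasing probability $p_1\ge\dots\ge p_n$, with the reported mode $s$ first, and put $p_{n+1}=0$. Let $A_k$ consist of the first $k$ states. Each $A_k$ contains $s$, so for every $t$,

$$\delta(s,P)=\sum_k(p_k-p_{k+1})\,\delta(s,A_k)\le M\sum_k(p_k-p_{k+1})\,\delta(t,A_k)=M\,\delta(t,P).\quad ∎$$

Sher asked whether different defects in a cost function can compound. They can. Take one exceptional state and $N\ge2$ ordinary ones. Let confusing two ordinary states be free, let missing the exceptional state cost $1$, and let wrongly reporting it cost $a\ge1$. A ratio in equation 7 has a positive numerator only if $A$ contains both kinds of state. Its numerator is then at most $aN$ and its denominator at least $1$, and $A=S$ attains both bounds. So $\rho=aN-1$: the factor $a$ from asymmetry multiplies the factor $N$ from free mistakes.

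## 5. Mean Estimation

Let $S$ be a closed ball about the origin of $\mathbf R^n$, and let $\delta$ be continuous. Assume that along each line $\delta(s,t)$ depends only on the distance $|s-t|$. The dependence may vary from line to line.

*Then $\delta$ is appropriate for mean estimation if and only if $\delta(s,t)=|L(s-t)|^2$ for a linear map $L$.*

Such a cost is appropriate because $\delta(s,P)=\delta(m,P)+|L(s-m)|^2$ when $P$ has mean $m$. For the converse, assume that $\delta$ is appropriate.

### 5.1. The Cost Along a Line is a Power

On a chord of length $D>0$ write $\delta(s,t)=f(|s-t|)$. Take $x,y>0$ with $x+y\le D$, and choose a coordinate along the chord so that the chord contains $[-x,y]$. Let $P$ have density

$$x^{-p}\ \text{ on }[-x,0],\qquad y^{-p}\ \text{ on }(0,y], \qquad (8)$$

with $p=2$. (Section 6 uses $p=1$.) The two pieces have first moments $-\tfrac12$ and $\tfrac12$, so the estimate is $0$.

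Put $F(z)=\int_0^z f(|w|)\,dw$. For $-x\le s\le y$,

$$\delta(s,P)=\frac{F(s+x)-F(s)}{x^p}+\frac{F(s)-F(s-y)}{y^p}.$$

This is differentiable in $s$ because $f$ is continuous. It has a minimum at $s=0$, so its derivative vanishes there. Since $f(0)=0$, this says

$$\frac{f(x)}{x^p}=\frac{f(y)}{y^p}. \qquad (9)$$

Any two values of $x$ in $(0,D)$ can be compared with the same small $y$. Hence $f(x)=cx^p$ on $(0,D)$ for some $c\ge0$, and by continuity on $[0,D]$.

If $\delta$ is one function of distance throughout $S$, taking the chord to be a diameter finishes the proof: $\delta(s,t)=c|s-t|^2$.

### 5.2. The Lines Fit Together

When $c$ is allowed to depend on the line, the standard envelope and polarization arguments complete the proof.

Let $P$ be a probability distribution on two points, with mean $m$, and put $g(s)=\delta(s,P)-\delta(s,m)$. I first show that $g$ is constant. Fix an interior point $z\ne m$ of $S$, and choose $\varepsilon\in(0,1)$ so that $m+(z-m)/(1-\varepsilon)\in S$. For each $s$ on the segment $[m,z]$, the point $r=m+(s-m)/(1-\varepsilon)$ lies in $S$. Let $Q$ be $\varepsilon P$ together with mass $1-\varepsilon$ at $r$. The mean of $Q$ is $s$. By section 5.1, for $v$ on the same segment,

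$$\begin{aligned}\delta(v,Q)&=\varepsilon g(v)+\varepsilon c|v-m|^2+(1-\varepsilon)c|v-r|^2\\&=\varepsilon g(v)+c|v-s|^2+K,\end{aligned}$$

where $c$ is the constant of this line and $K$ does not depend on $v$. The minimum is at $v=s$, so

$$g(s)-g(v)\le (c/\varepsilon)\,|s-v|^2. \qquad (10)$$

The same holds with $s$ and $v$ exchanged. So $g$ has derivative zero along the segment, and $g(z)=g(m)$. By continuity $g$ is constant on $S$.

The equality $g(s)=g(0)$, for all such $P$, says that $\delta(s,t)-\delta(0,t)$ is affine in $t$. Therefore

$$B(s,t)=\tfrac12\bigl(\delta(s,0)+\delta(0,t)-\delta(s,t)\bigr)$$

is affine in $t$. It vanishes at $t=0$, and it is symmetric because $\delta$ is. So $B$ is the restriction of a symmetric bilinear form on $\mathbf R^n$. Since $B(t,t)=\delta(t,0)\ge0$, the form is positive semidefinite, and

$$\delta(s,t)=B(s,s)+B(t,t)-2B(s,t)=B(s-t,s-t).$$

Take $L$ to be the positive semidefinite square root of the matrix of $B$. ∎

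## 6. Median Estimation

Let $S$ be a compact interval and let $\delta(s,t)=f(|s-t|)$ with $f$ continuous. A *median* is a point $m$ for which $\{t\le m\}$ and $\{t\ge m\}$ each have probability at least $\tfrac12$.

*Then $\delta$ is appropriate for median estimation if and only if $\delta(s,t)=c|s-t|$ for some $c\ge0$.*

With $p=1$ the two pieces of the density in equation 8 have equal mass, so $0$ is the only median. If $\delta$ is appropriate, the calculation of section 5.1 therefore gives $f(x)=cx$.

Conversely, let $m$ be a median and $s>m$. The difference $|s-t|-|m-t|$ equals $s-m$ on $\{t\le m\}$ and is at least $-(s-m)$ elsewhere, so its expectation is nonnegative. The case $s<m$ is symmetric. ∎

The interval assumption is implicit in Sher's use of an equation derived for a ball, and it cannot be dropped. On $S=\{0,1,3\}$ take $f(1)=f(2)=1$ and $f(3)=2$. This cost is the absolute difference of ranks, so it is appropriate for the median, but it is not proportional to distance.

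## 7. Conclusions

The characterization of the costs appropriate for modal estimation follows from equation 5. Two states show that the cost is symmetric, and a third shows that it does not matter which wrong answer is given. Uniform distributions on larger sets determine the exact relative error on finite state spaces. Two uniform densities placed side by side give squared distance for the mean and absolute distance for the median in a single calculation.
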